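# Joint Stochastic Monotonicity and the Distribution of Treatment Effects in Triangular Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In triangular systems, stochastic monotonicity in the selection unobservable has been imposed on one potential outcome at a time. I ask what is gained by imposing it on the pair. The joint restriction adds no testable implication, and it changes neither the bounds on the marginal distributions nor the pointwise bounds on the joint distribution function. It can nevertheless tighten the bounds on the distribution of treatment effects, in some cases to a point. For a binary instrument I derive the sharp lower bound and a necessary and sufficient condition for improvement. The bound is explicit when noncompliance is one-sided or at least half of the population complies. When the propensity score has finite or interval support, the lower bound rises by at most 1/3, and this constant is best possible. In location models with unimodal shock densities, the bounds for compliers do not improve. This conclusion can fail for any continuous density that is not unimodal.

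**Keywords:** Partial Identification, Triangular Systems, Multivariate Stochastic Order, Makarov Bounds

**JEL Classifications:** C14, C21, C26, C61.

## 1 Introduction

This paper concerns the triangular system

$$Y=DY_1+(1-D)Y_0,\qquad D=\mathbf 1[p(Z)\ge U],\tag{1}$$

where $Y_0,Y_1$ are potential outcomes, $Z$ is an instrument, and $U$ is the unobserved resistance to treatment. The parameter of interest is the distribution of treatment effects (DTE), that is, the distribution of $\Delta=Y_1-Y_0$. It determines, for example, the fraction of the population that a program harms.

Kim (2014a) bounded the DTE in this model under negative stochastic monotonicity (NSM), which requires each of $Y_0$ and $Y_1$ to decrease stochastically in $U$. In that analysis NSM acts only through the marginal distributions, to which the bounds of Makarov (1981) are then applied. But the economic argument for NSM suggests more than NSM states. If motivation raises earnings both with and without training, other things equal, then the *vector* $(Y_0,Y_1)$ decreases stochastically in $U$. Kim's one-factor illustration and numerical design both have this property, which I call joint negative stochastic monotonicity (JNSM). Is anything lost by using it one margin at a time?

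The literature on monotone selection has concentrated on marginal restrictions; see Manski and Pepper (2000), Blundell et al. (2007) and, for the DTE, Lee (2023). Makarov bounds can be computed within subpopulations and averaged (Fan and Park 2010; Firpo and Ridder 2019). Marx (2020) and Tan, Blanchet and Syrgkanis (2026) discuss the corresponding coupling problem for compliers. Tighter bounds have come from restricting the coupling within a population, through its support (Kim 2014b; Côté and Wang 2026) or its dependence (Frandsen and Lefgren 2021). JNSM instead links the couplings of different subpopulations.

The closest assumption I know is that of Mourifié, Henry and Méango (2020), who order the law of $(Y_0,Y_1)$ in an observed instrument in a Roy model. Lee (2023) mentions it as a possible way to tighten DTE bounds. In a related spirit, Kamat (2018) showed that the no-defiers condition can be informative about the joint law without being informative about the marginals.

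The contribution of this paper is to show that JNSM has identifying power for the DTE beyond NSM, and to measure that power. The benchmark throughout is the sharp bound under NSM. There are three main results.

1. For a binary instrument, I obtain the sharp lower bound under JNSM and determine exactly when it improves on the benchmark. Under one-sided noncompliance with compliance rate $1/k$, the single threshold in Makarov's formula is replaced by $2k-1$ interlacing thresholds.
2. For propensity scores with finite or interval support, I find the largest possible improvement as a function of the benchmark. Its maximum is $1/3$: a lower bound near $2/9$ can become a lower bound near $5/9$.
3. In location models, JNSM leaves the bounds for compliers unchanged if both shock densities are unimodal. Every continuous density that is not unimodal yields an improvement when paired with a suitable uniform density.

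Section 2 presents the model and Section 3 the sharp bounds. Section 4 discusses location models, Section 5 gives examples, and Section 6 concludes. Proofs are in the Appendix.

## 2 Basic Model and Assumptions

### 2.1 Model

In (1), normalize $U\sim Unif(0,1)$, so that $p(z)=P(D=1\mid Z=z)$. I maintain the following assumptions.

**M.1 (Exogeneity)** $Z$ is independent of $(Y_0,Y_1,U)$.

**M.2 (Continuity)** The observed outcome $Y$ has a continuous distribution.

**M.3 (Propensity Score)** The support $\mathcal P$ of $p(Z)$ is a finite set or an interval, with endpoints $\underline p<\overline p$.

Individuals with $U\le\underline p$, $\underline p<U\le\overline p$ and $U>\overline p$ are always-takers, compliers and never-takers. A *structure* is a family $(\pi_u)_{0<u<1}$ of conditional laws of $(Y_0,Y_1)$ given $U=u$.

### 2.2 Objects of Interest and Assumptions

For laws on $\mathbb R$ or $\mathbb R^2$, write $\pi\succeq\pi'$ if $\int\phi\,d\pi\ge\int\phi\,d\pi'$ for every bounded, continuous, coordinatewise nondecreasing $\phi$.

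**NSM.** For $u<u'$, each marginal of $\pi_u$ dominates the corresponding marginal of $\pi_{u'}$.

**JNSM.** For $u<u'$, $\pi_u\succeq\pi_{u'}$.

JNSM implies NSM. It holds whenever $Y_d=g_d(U,\nu)$, where $g_0,g_1$ are nonincreasing in $U$ and the remaining heterogeneity $\nu$, of any dimension, is independent of $U$. I assume that the data are compatible with NSM.

Fix $\delta\in\mathbb R$. Let $L$ and $L^J$ be the infima of $P(\Delta<\delta)$ over structures that generate the data and satisfy NSM and JNSM, respectively. Define $L_c$ and $L_c^J$ in the same way for the probability conditional on being a complier. Sharpness is pointwise in $\delta$. Right limits in $\delta$ give the sharp lower bounds on $P(\Delta\le\delta)$.

### 2.3 Classical Bounds

Given marginal distribution functions $F_0,F_1$, every coupling satisfies

$$P(\Delta<\delta)\ge s:=\sup_y\{F_1(y+\delta)-F_0(y)\}.$$

This is the Makarov bound. If $Y_d=F_d^{-1}(V_d)$ with $V_d$ uniform, then

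$$V_1-V_0\ge s\ \Longrightarrow\ \Delta\ge\delta,\tag{2}$$

because $F_0(Y_1-\delta)\ge F_1(Y_1)-s\ge V_0$. Hence $V_1=V_0+s \pmod 1$ attains the bound.

I also use the theorem of Strassen (1965): $\pi\succeq\pi'$ if and only if there are random vectors $X\sim\pi$ and $X'\sim\pi'$ with $X\ge X'$ almost surely. Note that two ordered random variables with the same law are almost surely equal.

## 3 Sharp Bounds

### 3.1 Marginal and Joint Monotonicity

In several respects the two restrictions are equivalent.

**Lemma 1.** *Under M.1–M.3, NSM and JNSM are compatible with the same data. They give the same identified set for the pair of marginal distributions, and for $P(Y_0\le y_0,Y_1\le y_1)$ at each $(y_0,y_1)$.*

To study the DTE, divide $(0,1)$ into *cells*. Always-takers form one cell and never-takers another. The complier cells are the intervals between consecutive points of $\mathcal P$ if $\mathcal P$ is finite, and single points otherwise. Let $F_d(\cdot\mid u)$ be the distribution function of $Y_d$ in the cell containing $u$.

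The data reveal $P(Y_1\le y,U\le p)$ and $P(Y_0\le y,U>p)$ for $p\in\mathcal P$. They therefore identify $F_d(\cdot\mid u)$ almost everywhere, except for $F_0$ among always-takers and $F_1$ among never-takers. In these two cases, *redefine* the distribution as the weak limit of $F_0(\cdot\mid u)$ as $u\downarrow\underline p$ and of $F_1(\cdot\mid u)$ as $u\uparrow\overline p$, respectively. Put

$$s(u)=\sup_y\{F_1(y+\delta\mid u)-F_0(y\mid u)\}.$$

A *monotone coupling* is a $\succeq$-nonincreasing family $(\pi_u)$ whose marginals are $F_0(\cdot\mid u)$ and $F_1(\cdot\mid u)$ for almost every $u$.

**Lemma 2.** *Under M.1–M.3,*

$$L=\int_0^1s(u)\,du,\qquad L^J=\inf\int_0^1\pi_u(y_1-y_0<\delta)\,du,$$

*where the infimum is over monotone couplings. The same formulas, with couplings and averages on $(\underline p,\overline p)$, give $L_c$ and $L^J_c$.*

**Remark 1.** Adding a large constant to $Y_0$ for always-takers and subtracting it from $Y_1$ for never-takers preserves the data and both restrictions. The sharp upper bound on $P(\Delta\le\delta)$ is therefore $1-(\overline p-\underline p)\tilde L$, where $\tilde L$ is the complier lower bound with the outcomes exchanged and $\delta$ replaced by $-\delta$. So it suffices to study lower bounds. With a binary instrument there is one complier cell, and only the lower bound can improve.

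### 3.2 Binary Instruments

Let $\mathcal P=\{\underline p,\overline p\}$. Index the three groups by $a,c,n$, with shares $w_a,w_c,w_n$. The following continuous functions are identified:

$$H(y)=F_{1c}(y+\delta)-F_{0c}(y),$$

$$G_n(y)=F_{0n}(y)-F_{0c}(y),\qquad G_a(y)=F_{1c}(y+\delta)-F_{1a}(y+\delta).$$

NSM makes $G_a$ and $G_n$ nonnegative. Sums over $g$ below run over the nonempty groups among $a$ and $n$. By Lemma 2,

$$L=w_c\sup H+\sum_gw_g\sup(H-G_g).$$

Let $\widehat H(t)=\min\{\sup_{y\le t}H(y),\ \sup_{y\ge t}H(y)\}$. This is the smallest unimodal (quasi-concave) function above $H$. Put

$$\kappa=\sum_gw_g\big[\sup(\widehat H-G_g)-\sup(H-G_g)\big].$$

**Theorem 1.** *Assume M.1–M.3 with a binary instrument.*

*(i) The sharp lower bound under JNSM is*

$$L^J=\sup\Big\{\int H\,d\alpha-\sum_g\int G_g\,d\beta_g\Big\},\tag{3}$$

*where the supremum is over finitely supported nonnegative measures such that*

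$$\alpha(I)\le w_c+\sum_g\min\{w_g,\beta_g(I)\}\quad\text{for every interval }I.\tag{4}$$

*(ii) Suppose $w_a=0$, and write $1/w_c=k+\tau$ with $k$ an integer and $0\le\tau<1$. Then*

$$L^J=w_c\big[(1-\tau)M_k+\tau M_{k+1}\big],$$

*where*

$$M_k=\sup_{y_1\le t_1\le y_2\le\cdots\le t_{k-1}\le y_k}\Big\{\sum_{i=1}^kH(y_i)-\sum_{i=1}^{k-1}G_n(t_i)\Big\}.$$

*The same holds with $a$ and $n$ exchanged.*

*(iii) For any shares with $w_c<1$,*

$$\min\Big\{1,\frac{w_c}{1-w_c}\Big\}\,\kappa\ \le\ L^J-L\ \le\ \kappa .$$

*Thus $L^J>L$ if and only if $\kappa>0$. If $w_c\ge1/2$, then $L^J$ is obtained by replacing $H$ with $\widehat H$ in the formula for $L$.*

For intuition, attach the interval $[Y_1-\delta,Y_0)$ to each complier with $\Delta<\delta$. JNSM pairs this complier with a never-taker whose outcomes are both weakly lower. The never-taker can have $\Delta\ge\delta$ only if $Y_0$ falls across the whole interval. But the total mass that falls across a point $t$ is only $G_n(t)$. A small value of $G_n$ between two peaks of $H$ can therefore prevent the two groups from attaining their Makarov bounds together.

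### 3.3 Maximal Identifying Power

Define

$$\Psi(x)=\begin{cases}\sqrt{2x}-x/2,&0\le x\le1/2,\\ (1+x)/2,&1/2\le x\le1.\end{cases}$$

**Theorem 2.** *Under M.1–M.3, $L\le L^J\le\Psi(L)$ and $L_c\le L_c^J\le\Psi(L_c)$. For every $x\in(0,1)$ there is a sequence of data distributions, each with finite $\mathcal P$, along which $(L,L^J)\to(x,\Psi(x))$. In particular, the supremum of $L^J-L$ over all data distributions is $\Psi(2/9)-2/9=1/3$.*

The proof of the inequality uses one copula for all $u$. So the same limit applies even if one also assumes that the conditional copula of $(Y_0,Y_1)$ does not depend on $U$.

## 4 Discussion

Theorem 1 ties the gain to multimodality. With a binary instrument, $\kappa=0$ if $\max(H,0)$ is unimodal. Also $\kappa=0$ if each $G_g$ is unimodal, since $G_g+\sup(H-G_g)$ is then a unimodal function above $H$.

With a continuous instrument, a continuum of couplings must be ordered at once. Suppose that on the complier range

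$$F_d(y\mid u)=\Phi_d(y-a_d(u)),\qquad d=0,1,\tag{5}$$

where $a_d$ is nonincreasing and the distribution function $\Phi_d$ has density $f_d$. When $\mathcal P$ is an interval, this covers additive one-factor models with nonpositive loadings, including normal selection models.

**Theorem 3.** *Assume M.1–M.3 and (5).*

*(i) If $f_0$ and $f_1$ are unimodal, then $L_c^J=L_c$ for every $\delta$.*

*(ii) Let $f_0$ be continuous and not unimodal, let $\mathcal P$ be an interval, and fix $\delta$. Then $L^J_c>L_c$ for some uniform density $f_1$, linear $a_0$ and constant $a_1$.*

Part (i) also covers the upper bound, by Remark 1. It covers the whole population when $\mathcal P=[0,1]$.

Its proof slices the densities horizontally. This idea comes from the layered multishift coupler of Wilson (2000), which couples all translates of one density. Here the two densities have different shapes, so their slices must be regrouped before they can be matched. For a different coupling problem in which unimodality is essential, see Kendall, Majka and Mijatović (2022).

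## 5 Numerical Examples

Let $\delta=0$, so that the parameter is the fraction harmed. Call an outcome *heaped on* a finite set if it is a uniform draw from that set plus independent $Unif(-1/4,1/4)$ noise.

**Example 1 (Point identification).** Let $\mathcal P=\{0,1/2,1\}$. In both cells $Y_0$ is heaped on $\{0,3\}$. The outcome $Y_1$ is heaped on $\{1,4\}$ in the first cell and on $\{-1,2\}$ in the second.

Let $r_j\in[0,1]$ be the probability in cell $j$ that the two outcomes are both in their low heaps or both in their high heaps. Then

$$P(\Delta<0)=\tfrac12+\tfrac14(r_2-r_1).$$

Under NSM the identified set is $[1/4,3/4]$. Under JNSM, an ordered coupling of the cells must send low heaps to low heaps, and hence high heaps to high heaps. So $r_1=r_2$, and exactly half of the population is harmed.

**Example 2 (Low compliance).** Let the instrument be binary with $w_a=0$. Let compliers' $Y_0$, compliers' $Y_1$ and never-takers' $Y_0$ be heaped on $\{3i\}$, $\{3i-1\}$ and $\{3i-2\}$ respectively, for $1\le i\le N$. Then $L=w_c/N$.

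Taking $y_i=3i-1/2$ and $t_i=3i+1/2$ gives $\min(k,N)/N\le M_k\le k/N$. Rank invariance gives $L^J\le w_c$. Theorem 1 therefore yields $L^J=\min\{w_c,1/N\}$. At $w_c=1/N$, JNSM multiplies the lower bound by $N$.

**Example 3 (Normal mixtures).** Let $w_c=w_n=1/2$, and let compliers have $Y_0\sim\frac12N(0,1)+\frac12N(\mu,1)$. Let compliers' $Y_1$ and never-takers' $Y_0$ both have this law shifted down by one. Then $G_n=H$, and Theorem 1(iii) gives the following rounded values.

| $\mu$ | 0 | 3 | 4 | 6 |
|---|---|---|---|---|
| $L$ (NSM) | .191 | .097 | .096 | .096 |
| $L^J$ (JNSM) | .191 | .127 | .161 | .188 |

## 6 Conclusion

Imposing stochastic monotonicity on the pair of potential outcomes can change the bounds on the DTE substantially, although it changes neither the testable implications nor the bounds on the marginals. With a binary instrument, the gain can be computed from three identified functions. For richer instruments I have found the largest possible gain and a class of models with no gain, but not a general closed form. Inference, and the combination of JNSM with monotone treatment response or quadrant dependence, are not treated here.

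## Appendix

### Proof of Lemma 1

Take an NSM structure. Its conditional quantile functions $Q_d(v\mid u)$ are nonincreasing in $u$. Let $(V_0,V_1)$ have uniform marginals and be independent of $(U,Z)$, and set $Y_d=Q_d(V_d\mid U)$. The new structure satisfies JNSM; this common-copula observation appears in Scarsini (1988). It has the same law of $(Y_d,U)$ for each $d$, hence the same data and the same marginals.

By the conditional Fréchet–Hoeffding inequalities, the choices $V_1=V_0$ and $V_1=1-V_0$ bracket the original value of $P(Y_0\le y_0,Y_1\le y_1)$. A mixture of the two reproduces it. ∎

### Proof of Lemma 2

Averaging $\pi_u$ within cells preserves the data, both restrictions and both parameters. We may therefore take structures to be constant on cells. Any family with the marginals $F_d(\cdot\mid u)$ generates the data, because the two redefined marginals are never observed.

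Under NSM, the true law of $Y_0$ for always-takers dominates the redefined one. The true law of $Y_1$ for never-takers is dominated by the redefined one. So the probability of $\Delta<\delta$ in the cell of $u$ is at least $s(u)$. The coupling in Section 2.3 attains this value, measurably in $u$. This gives $L$ and $L_c$.

Now take a JNSM structure with $\underline p>0$. Let $\pi^+$ be the weak limit of $\pi_u$ as $u\downarrow\underline p$, which exists by tightness and monotonicity. By Strassen's theorem there are $(A_0,A_1)\ge(B_0,B_1)$ with the always-taker law and the law $\pi^+$, respectively. Replace the always-taker law by that of $(B_0,A_1)$. This law dominates $\pi^+$ and has the redefined marginals, and $A_1-B_0\ge A_1-A_0$. Treat never-takers symmetrically. The result is a monotone coupling with no larger value of $P(\Delta<\delta)$. Since every monotone coupling is an admissible structure, this gives $L^J$.

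For $L_c^J$ it remains to extend a monotone coupling from $(\underline p,\overline p)$ to $(0,1)$. Given $(B_0,B_1)\sim\pi^+$, NSM lets us choose $A_1\ge B_1$ with the always-takers' law of $Y_1$. Assign them the law of $(B_0,A_1)$, and proceed symmetrically for never-takers. ∎

### Proof of Theorem 1

Let $(X_0,X_1)$ stand for $(Y_0,Y_1-\delta)$ among compliers. By Lemma 2 and Strassen's theorem,

$$L^J=\inf\big\{w_cP(X_1<X_0)+w_nP(X_1<X_0')+w_aP(X_1'<X_0)\big\}.\tag{6}$$

The infimum is over quadruples with $X_0'\le X_0$ and $X_1'\ge X_1$, where $X_0'$ has the never-takers' law of $Y_0$ and $X_1'$ has the always-takers' law of $Y_1-\delta$. The variable for an empty group is omitted. Write $e_y$ for the unit mass at $y$.

**Part 1. Validity of (3).** Take such a quadruple and measures satisfying (4). Let $I=[X_1,X_0)$, which is empty if $X_1\ge X_0$. Then

$$\int H\,d\alpha\le E\,\alpha(I),\quad \int G_n\,d\beta_n=E\,\beta_n([X_0',X_0)),\quad\int G_a\,d\beta_a=E\,\beta_a([X_1,X_1')).$$

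If $X_0'\le X_1$, then $I\subset[X_0',X_0)$. Hence in all cases

$$\min\{w_n,\beta_n(I)\}\le w_n\mathbf 1[X_1<X_0']+\beta_n([X_0',X_0)).$$

The analogous inequality holds for $a$. Apply (4) when $I$ is nonempty and take expectations. This shows that the objective in (3) is at most the objective in (6).

**Part 2. Sharpness of (3).** First let the four marginals be supported on points $x_1<\dots<x_m$. Consider the linear program that chooses a joint law of $(X_0,X_1,R_a,R_n)$, with the given marginals for $X_0,X_1$ and with $R_g\in\{0,1\}$, to minimize

$$E\Big[\mathbf 1[X_1<X_0]\Big(w_c+\sum_gw_g(1-R_g)\Big)\Big]$$

subject to

$$P(R_g=1,\ X_1\le x_i<X_0)\le G_g(x_i)\quad\text{for all }g\text{ and }i<m.\tag{7}$$

It is feasible, with $R_g=0$.

Its value is at least (6). To see this, let $\tilde X_0=\min(X_0,X_1)$ if $R_n=1$, and $\tilde X_0=X_0$ otherwise. By (7), the distribution function of $\tilde X_0$ is at most $F_{0c}+G_n=F_{0n}$. So there is $X_0'\le\tilde X_0$ with the required law, and $X_1<X_0'$ only if $X_1<X_0$ and $R_n=0$. Construct $X_1'$ symmetrically.

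By linear programming duality, there are multipliers $\beta_g\ge0$ for (7) such that the value equals

$$\min E\,\rho(X_1,X_0)-\sum_g\int G_g\,d\beta_g,$$

where the minimum is over couplings and

$$\rho(y,x)=\mathbf 1[y<x]\Big(w_c+\sum_g\min\{w_g,\beta_g([y,x))\}\Big).$$

Since $[y,x)\subset[y,v)\cup[v,x)$, we have $\rho(y,x)\le\rho(y,v)+\rho(v,x)$. Also $\rho(x,x)=0$.

Take optimal transportation potentials, with $\phi(x)-\psi(y)\le\rho(y,x)$, and set $q(x)=\min_y\{\psi(y)+\rho(y,x)\}$. Then $\phi\le q\le\psi$ and $q(x)-q(y)\le\rho(y,x)$. Consequently

$$\min E\,\rho(X_1,X_0)=Eq(X_0)-Eq(X_1).$$

The function $q$ is nondecreasing, because $\rho(y,x)=0$ for $x\le y$. Define $\alpha(\{x_i\})=q(x_{i+1})-q(x_i)$ for $i<m$. The inequalities on $q$ become (4), and $Eq(X_0)-Eq(X_1)=\int H\,d\alpha$. This proves sharpness for finite supports, with no mass of $\alpha$ or $\beta_g$ at $x_m$.

In general, round all four marginals by sending $x$ to the smallest point of $\{i/N:|i|\le N^2\}$ that is at least $\min(x,N)$. This leaves $H$ and $G_g$ unchanged at grid points below $N$. Each rounded problem thus has a feasible quadruple whose cost is at most the supremum in (3). These quadruples are tight. A weak limit point has the original marginals and satisfies the order constraints. The events in (6) are open, so its cost is also at most that supremum. This proves (i).

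**Part 3. One-sided noncompliance.** Write $w=w_c$, $G=G_n$ and $\beta=\beta_n$. Condition (4) becomes

$$\alpha(\mathbb R)\le1,\qquad\alpha(I)\le w+\beta(I).$$

For an interlacing sequence, $\alpha=w\sum e_{y_i}$ and $\beta=w\sum e_{t_i}$ satisfy the second condition. Mix such pairs for $k$ and $k+1$ with weights $1-\tau$ and $\tau$. The mixture has $\alpha(\mathbb R)=1$, so $L^J\ge w[(1-\tau)M_k+\tau M_{k+1}]$.

For the converse, put $M_0=0$. The sequence $M_k$ is nondecreasing because $H$ and $G$ vanish at infinity. Take feasible $(\alpha,\beta)$, let $A=\alpha(\mathbb R)$, and let $Q:(0,A)\to\mathbb R$ be the quantile function of $\alpha$.

For $\omega\in(0,w)$, set $y_i=Q(\omega+(i-1)w)$ for as long as the argument is below $A$. Let $t_i$ minimize $G$ on $[y_i,y_{i+1}]$. There are at most $k+1$ points $y_i$, and at most $k$ unless $\omega<\tau w$. We have $\int_0^w\sum H(y_i)\,d\omega=\int H\,d\alpha$, and

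$$\int_0^w\sum G(t_i)\,d\omega=\int_0^{(A-w)^+}\min_{[Q(r),Q(r+w)]}G\;dr=\int_0^\infty\sum_I(\alpha(I)-w)^+\,d\ell\le\int G\,d\beta,$$

where $I$ runs over the connected components of $\{G>\ell\}$. The objective in (3) is therefore at most $w[(1-\tau)M_k+\tau M_{k+1}]$. This proves (ii).

**Part 4. The unimodal envelope.** Let $s=\sup H$ and $\hat s_g=\sup(\widehat H-G_g)\ge0$. The sets $I_\ell=\{\widehat H>\ell\}$ are intervals, so (4) gives

$$\int H\,d\alpha\le\int_0^s\alpha(I_\ell)\,d\ell\le w_cs+\sum_g\Big[w_g\hat s_g+\int(\widehat H-\hat s_g)^+d\beta_g\Big].$$

Since $(\widehat H-\hat s_g)^+\le G_g$, it follows that $L^J\le L+\kappa$.

If $s=0$, then $\kappa=0$ and we are done. Otherwise let $y^*$ maximize $H$, and put $\lambda=\min\{1,w_c/(1-w_c)\}$. For points $x_g,y_g,t_g$ with $t_g$ between $y_g$ and $y^*$, set

$$\alpha=w_ce_{y^*}+\sum_gw_g\big[\lambda e_{y_g}+(1-\lambda)e_{x_g}\big],\qquad\beta_g=w_g\big[\lambda e_{t_g}+(1-\lambda)e_{x_g}\big].$$

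If $y^*\in I$, then (4) holds because $y_g\in I$ implies $t_g\in I$. If $y^*\notin I$, it holds because $\lambda\sum_gw_g\le w_c$. The supremum of $H(y_g)-G_g(t_g)$ over the allowed points is $\hat s_g$. Optimizing over all the points gives $L^J\ge L+\lambda\kappa$. ∎

### Proof of Theorem 2

**Part 1. The inequality.** Fix $b\in(0,1/2]$. Choose $v_0,v_1\in\mathbb R^3$ of length $(1-b)/2$ with $|v_1-v_0|=b$. Let $W$ be uniform on the unit sphere. By Archimedes' theorem, $\langle W,v\rangle$ is uniform on $[-|v|,|v|]$. With probability $1-b$, set

$$V_0=\tfrac{1-b}2+\langle W,v_0\rangle,\qquad V_1=\tfrac{1+b}2+\langle W,v_1\rangle.$$

Then $V_0$, $V_1$ and $V_1-V_0$ are uniform on $(0,1-b)$, $(b,1)$ and $(0,2b)$. (The existence of such triples is a known case of joint mixability; see Wang and Wang 2016.) With the remaining probability, draw $V_0$ and $V_1$ uniformly from $(1-b,1)$ and $(0,b)$.

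Both variables are uniform on $(0,1)$, and for every $s\ge0$,

$$P(V_1-V_0<s)\le b+\frac{1-b}{2b}\,s.$$

The laws of $(F_0^{-1}(V_0\mid u),F_1^{-1}(V_1\mid u))$ form a monotone coupling. By (2) and Lemma 2, $L^J\le b+(1-b)L/(2b)$. Taking $b=\min\{\sqrt{L/2},1/2\}$, or $b\downarrow0$ if $L=0$, gives $L^J\le\Psi(L)$. The argument for compliers is identical.

**Part 2. Optimality.** Fix integers $1\le K<N$ and let $\underline p=0$, $\overline p=1$. Take cells $j=0,\dots,K$ in increasing order of $U$. Cell $0$ has share $1-K/N$, and each other cell has share $1/N$. Put

$$\epsilon=\frac1{2(N+2)},\qquad b_j=-j+\frac{j+1}{N+2}.$$

In cell $j$, let both $Y_0$ and $Y_1-\delta-b_j$ be uniform on $\bigcup_{i=1}^N[i,i+\epsilon]$. These marginals satisfy NSM. Let $I_0$ and $I_1$ be the indices of the intervals containing the two variables. In cell $j$, $\Delta<\delta$ if and only if $I_1-I_0<j$. The smallest probability of this event is $j/N$, so $L=K(K+1)/(2N^2)$.

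Under JNSM, take an ordered coupling of cells $j$ and $j+1$. Since $b_j-b_{j+1}+\epsilon<1$, neither index can be larger in cell $j+1$ than in cell $j$. Each index has the same law in both cells, so it is almost surely unchanged. Thus $(I_0,I_1)$ has the same joint law in every cell.

Let $B=\{I_1\ge I_0\}$ and $t=P(B)$. With an independent $\omega\sim Unif(0,1)$, the variables $(I_d-\omega)/N$ are uniform on $(0,1)$. Hence

$$E[\mathbf 1_B(I_1-I_0)/N]\le(t-t^2/2)-t^2/2=t(1-t).$$

Summing over cells,

$$P(\Delta\ge\delta)\le E\Big[\mathbf 1_B\Big(1-\frac KN+\frac{I_1-I_0}N\Big)\Big]\le t\Big(2-\frac KN-t\Big)\le\Big(1-\frac K{2N}\Big)^2.$$

For $x\le1/2$, let $N\to\infty$ with $K/N\to\sqrt{2x}$. Then $L\to x$ and $\liminf L^J\ge\Psi(x)$, and Part 1 gives convergence.

For $x>1/2$, use the construction for $1/2$ on a share $2-2x$ of the population. Append a last cell with the same law of $Y_0$ and with $Y_1$ so low that $\Delta<\delta$ surely. Then $L\to x$ and $L^J\to\frac34(2-2x)+2x-1=\Psi(x)$.

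Finally, $\Psi(x)-x$ is maximized at $x=2/9$. ∎

### Proof of Theorem 3

For (i), it suffices to construct laws $\Gamma_{a,b}$ of a pair $(X_0,X_1)$, indexed by $(a,b)\in\mathbb R^2$, with three properties:

- The marginals are $\Phi_0(\cdot-a)$ and $\Phi_1(\cdot-b)$.
- The laws are stochastically nondecreasing in $(a,b)$.
- $\Gamma_{a,b}(X_1<X_0)=\sup_y\{\Phi_1(y-b)-\Phi_0(y-a)\}$.

The laws of $(X_0,X_1+\delta)$ under $\Gamma_{a_0(u),\,a_1(u)-\delta}$ then form a monotone coupling that attains $s(u)$ at every $u$. Parts 1–3 construct such laws on the integers, Part 4 passes to the limit, and Part 5 proves (ii).

**Part 1. The discrete Makarov function.** Let $f,g:\mathbb Z\to\{0,1,2,\dots\}$ be unimodal, each with sum $N$. View them as multisets of points $\xi$ and $\eta$. Here $\xi$ represents the first shock and $\eta$ the negative of the second. Define

$$C(n)=\min_{i+k=n}\big[\#\{\xi<i\}+\#\{\eta<k\}\big],\qquad\gamma(n)=C(n+1)-C(n).$$

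The function $C$ is nondecreasing from $0$ to $N$. If $(i,k)$ attains $C(n)$, changing one coordinate by one shows that

$$\gamma(n)\le\min\{f(i),g(k)\},\qquad\gamma(n-1)\ge\max\{f(i-1),g(k-1)\}.$$

Fix an integer $h$ with $1\le h\le\max\gamma$. If $\gamma(n-1)<h\le\gamma(n)$, these inequalities force $i=l_h$ and $k=l_h'$, the left endpoints of the intervals $\{f\ge h\}$ and $\{g\ge h\}$. So $\{\gamma\ge h\}$ is a single interval, starting at $n_h=l_h+l_h'$. Let $W_h$ be its cardinality. Then

$$C(n)=\sum_h\min\{W_h,(n-n_h)^+\},\qquad\sum_hW_h=N.\tag{8}$$

Since $(l_h,l_h')$ attains $C(n_h)$, we also have

$$\sum_{j\ge h}W_j=C(n_h+W_h)-C(n_h)-(h-1)W_h\le\sum_{i=l_h}^{l_h+W_h-1}(f(i)-h+1)\le\sum_{j\ge h}\#\{f\ge j\}.\tag{9}$$

The same inequality holds for $g$.

**Part 2. Regrouping the slices.** The multiset $f$ is the sum of the rows $\{f\ge j\}$, $j\ge1$. For $h=\max\gamma,\dots,1$ in turn, form block $h$ from the $W_h$ smallest unassigned points in rows $j\ge h$. Enough points are available by (9), and the blocks exhaust $f$ by (8).

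When block $h$ is formed, row $h$ is still intact. It is an integer interval containing the values in all higher rows. So the sorted points $\xi_{h,1},\dots,\xi_{h,W_h}$ of the block start at $l_h$ and rise in steps of $0$ or $1$. Form blocks $\eta_{h,1},\dots,\eta_{h,W_h}$ from $g$ in the same way.

**Part 3. Matching.** At level $n$, let $m_h=\min\{W_h,(n-n_h)^+\}$. Pair $\xi_{h,r}$ with $\eta_{h,r'}$ when $r+r'\equiv m_h+1\pmod{W_h}$. For $r\le m_h$,

$$\xi_{h,r}+\eta_{h,r'}\le n_h+m_h-1<n.$$

By (8), at least $C(n)$ pairs have $\xi+\eta<n$. By the definition of $C$, no matching has more.

When $n$ rises by one, each $m_h$ rises by $0$ or $1$. The partner of any given point then stays the same or advances one place cyclically. Its value therefore rises by at most one.

For integers $a,b$, let $\Gamma_{a,b}$ be the law of $(a+\xi,\,b-\eta)$ for a uniformly chosen pair at level $n=b-a+1$. Then

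$$\Gamma_{a,b}(X_1<X_0)=1-C(n)/N=\max_y\{P(X_1\le y)-P(X_0\le y)\}.$$

If $b$ rises by one, hold the point $\xi$ fixed. Then $b-\eta$ does not fall. If $a$ falls by one, hold the point $\eta$ fixed. Then $a+\xi$ does not rise. So $\Gamma_{a,b}$ is stochastically nondecreasing in $(a,b)$.

**Part 4. Passage to the limit.** The masses that a unimodal density gives to the intervals $[i/k,(i+1)/k)$ form a unimodal sequence. Take these sequences for $f_0$ and for the reflection of $f_1$. Multiply them by a large integer and round down, then multiply each by the total of the other. This gives unimodal integer sequences with equal sums. If the integer grows fast enough with $k$, their normalized laws on $k^{-1}\mathbb Z$ converge weakly to the original laws. The limits are continuous, so the distribution functions converge uniformly.

Let $\Gamma^k_{a,b}$ be the law from Part 3 at $(\lfloor ka\rfloor,\lfloor kb\rfloor)$, rescaled by $1/k$. For each $(a,b)$ this sequence is tight. Take its weak limit $\Gamma_{a,b}$ along one fixed free ultrafilter. The limits have the required marginals and inherit the stochastic order. The event $\{X_1<X_0\}$ is open, so its probability is at most $\sup_y\{\Phi_1(y-b)-\Phi_0(y-a)\}$. The Makarov bound gives equality. This proves (i).

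**Part 5. Necessity of unimodality.** Choose $x_1<x_2<x_3$ with $f_0(x_2)<\min\{f_0(x_1),f_0(x_3)\}$. Let $t$ be the largest minimizer of $f_0$ on $[x_1,x_3]$. Choose $y'\in(t,x_3)$ so close to $t$ that the average of $f_0$ on $[x_1,y']$ exceeds $\max_{[t,y']}f_0$. Note that $f_0(y')>f_0(t)$.

The chord slope $(\Phi_0(y')-\Phi_0(x))/(y'-x)$, for $x<y'$, then attains a maximum $h>f_0(y')$ at some $y<t$. The first-order condition gives $f_0=h$ at every maximizer.

Let $\Phi_1$ be uniform on $[y'-1/h,y']$, and put $H=\Phi_1-\Phi_0$. The maximum of $H$ is $s=1-\Phi_0(y')>0$. It is attained exactly at $y'$ and at the maximizers of the chord slope. Thus $f_0\ge f_0(y')$ on the compact set $\arg\max H$.

Let $G=\Phi_0(\cdot+\epsilon)-\Phi_0$. As $\epsilon\downarrow0$, the maximizers of $H-G$ approach $\arg\max H$, so

$$\sup(H-G)\le s-\epsilon f_0(y')+o(\epsilon).$$

Also $G(t)=\epsilon f_0(t)+o(\epsilon)$. We can therefore fix $\epsilon>0$ such that

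$$H(y)+H(y')-G(t)>\sup H+\sup(H-G).\tag{10}$$

Set $a_1\equiv\delta$, and consider $u<u'$ with $a_0(u)=r$ and $a_0(u')=r-\epsilon$. For any monotone coupling, apply Part 1 of the proof of Theorem 1 to $\pi_u\succeq\pi_{u'}$, with

$$w_c=w_n=\tfrac12,\qquad\alpha=\tfrac12(e_y+e_{y'}),\qquad\beta_n=\tfrac12e_t.$$

By (10) and the uniform continuity of $\Phi_0$, there are $c>0$ and $r_0\in(0,\epsilon/2)$, not depending on the coupling, such that for $|r|\le r_0$,

$$\pi_u(y_1-y_0<\delta)+\pi_{u'}(y_1-y_0<\delta)\ge s(u)+s(u')+c.$$

Take $a_0$ linear and decreasing, with range on $(\underline p,\overline p)$ containing $[-\epsilon-r_0,r_0]$. Integrate the last inequality over $r$, and use the Makarov bound at all other $u$. Lemma 2 gives $L_c^J>L_c$. ∎
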